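\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Shrinkage under matrix loss with dependent columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n \times p$ normal data matrix has independent rows with a common
unknown covariance matrix $\Sigma$, and its mean is to be estimated
under the $p \times p$ matrix quadratic loss.  No estimate of $\Sigma$
is available.  For all $n \geq 3$ and $p \geq 2$, an explicit estimator
is shown to dominate the data matrix for every $\Sigma \geq I_p$.  The
bounded families of covariance matrices over which domination is
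possible are characterized.  The cost of allowing for dependence is
also found.  If domination is required for
$I_p \leq \Sigma \leq \kappa I_p$, $\kappa>1$, then the saving that can
be guaranteed in one column at $\Sigma=I_p$, as the mean $\theta$ of
another column tends to infinity, is asymptotically at most
$4(n-2)^2/\{(1-\kappa^{-1/2})^2\|\theta\|^2\}$.  The constant is sharp.
\end{abstract}

\section{Introduction}

Let $X\ (n \times p)$, $p \geq 2$, be a random matrix with mean $\Theta$,
whose rows are independent and normally distributed with a common
positive definite covariance matrix $\Sigma$.  Write $x_{(j)}$ and
$\theta_{(j)}$ for the $j$th columns of $X$ and $\Theta$.  An estimator
$\hat\Theta = X - G(X)$ will be assessed by the matrix loss
\begin{equation}
\label{eq:loss}
L(\hat\Theta,\Theta) = (\hat\Theta-\Theta)^T(\hat\Theta-\Theta).
\end{equation}
Since $X$ has risk $n\Sigma$, the \emph{saving} made by $\hat\Theta$ is
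\begin{equation}
\label{eq:saving}
\Delta(\Theta,\Sigma) = n\Sigma - E\{L(\hat\Theta,\Theta)\}
= E\{(X-\Theta)^TG + G^T(X-\Theta) - G^TG\}.
\end{equation}
For symmetric matrices, $A \geq B$ and $A>B$ mean that $A-B$ is positive
semi-definite and positive definite, respectively.  Given a family $\cS$
of covariance matrices, call $\hat\Theta$ \emph{safe} over $\cS$ if its
risk is finite and $\Delta(\Theta,\Sigma) \geq 0$ for all $\Theta$ and
all $\Sigma \in \cS$.  A safe estimator does no harm to any linear
combination of the columns.  It \emph{dominates} $X$ if $\Delta$ is not
identically zero, and \emph{strictly dominates} $X$ if $\Delta>0$
throughout.

\citet{AKS} studied this loss for independent columns.  When
$\Sigma=I_p$ and $n \geq 3$, their theorem shows that the diagonal
estimator, with columns
\begin{equation}
\label{eq:diag}
\hat\theta_{(j)} = \{1 - a(n-2)/\|x_{(j)}\|^2\}\,x_{(j)},
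\end{equation}
strictly dominates $X$ for $0<a<2/p$.  They dealt with a known $\Sigma$
by transforming to independence, and raised the question of an unknown
$\Sigma$.  This paper determines how far the independence assumption can
be relaxed for normal data, when there is nothing but $X$ from which to
learn about the dependence.

The difficulty is peculiar to the matrix loss.  If (\ref{eq:loss}) is
replaced by its trace, correlation between the columns has no effect on
the risk of (\ref{eq:diag}).  On the other hand, for a smooth shrinkage
function $G=(g_{ik})$, Stein's Lemma \citep{Stein81} gives
\begin{equation}
\label{eq:stein}
E\{(X-\Theta)^TG\} = \Sigma\,E(J), \qquad
J_{jk} = \sum_{i=1}^n \partial g_{ik}/\partial x_{ij}.
\end{equation}
Thus (\ref{eq:saving}) involves a symmetrized matrix product, which can
be indefinite even when both factors are positive definite.

Three conclusions will be reached.  First, for $n \geq 3$ independence
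can be replaced by the sole assumption $\Sigma \geq I_p$.  The proof
exhibits a shrinkage function for which $E\{(X-\Theta)^TG\}$ is always a
scalar multiple of $\Sigma$.  Secondly, a bounded family $\cS$ admits a
strictly dominating estimator only if $n \geq 3$ and its eigenvalues are
bounded away from zero.  Also, no safe estimator which treats the columns
separately can alter a column that is correlated with another, even if
$\Sigma$ is known.  Thirdly, protection against dependence, however
slight, forces the saving guaranteed in one column to decay as the mean
of another column grows.  The best possible rate and constant are
obtained.

The closest later work is that of \citet{MS}, who introduced the matrix
divergence $J$ in this setting.  They proved domination under
(\ref{eq:loss}) for the estimator of \citet{EM} when $n \geq p+2$, and
safety for Bayes rules based on matrix superharmonic priors.
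\citet{Matsuda} treated further singular value shrinkage estimators.
These results take $\Sigma=I_p$, and it will be seen that the
Efron-Morris estimator fails for some $\Sigma \geq I_p$ arbitrarily
close to $I_p$.  Work on an unknown covariance matrix generally assumes
that an independent Wishart matrix is observed; see, e.g.,
\citet{BBBCG}, \citet{Gleser86} and \citet{BK}.  In that context a known
lower bound on the eigenvalues was used by \citet{Gleser76}, for a
vector mean and a scalar loss.

The construction is given in Section 2, the characterization in Section
3 and the sharp bound in Section 4.  Section 5 contains some closing
remarks.  Throughout, $m=n-2$, the norm $\|\cdot\|$ is Euclidean for
vectors and Frobenius for matrices, and $e_1,\ldots,e_p$ are the
coordinate vectors of $\R^p$.

\section{Dependent columns}

Suppose $n \geq 3$, and let $u\ (n \times 1)$ be a unit vector.  Whatever
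the value of $\Sigma$, the rotated row $u^TX$ is independent of the
remaining data $Y_u=(I_n-uu^T)X$.  The plan is to shrink $u^TX$ by an
amount which depends only on $Y_u$, as in the familiar leave-one-out
device, and then to average over $u$.  Independence takes care of the
cross-product terms in (\ref{eq:saving}), and averaging controls the
quadratic term.

Let $\lambda_1 \geq \lambda_2$ be the two largest eigenvalues of $XX^T$,
and $\mu_1 \geq \mu_2$ those of $Y_uY_u^T$.  Set
\begin{equation}
\label{eq:phi}
\phi_u =
\begin{cases}
(n-2)(n-3)/\mu_1, & n \geq 4,\\[2pt]
c_\epsilon\,\mu_2^{\epsilon}/\mu_1^{1+\epsilon}, & n=3,
\end{cases}
\end{equation}
with $\phi_u=0$ if $\mu_1=0$.  Here $\epsilon \in (0,1]$ is any fixed
number and $c_\epsilon=2\epsilon/(1+3\epsilon)$.  With $du$ denoting the
uniform probability measure on the unit sphere, define
\begin{equation}
\label{eq:est}
\Psi = \int \phi_u\,uu^T du, \qquad d = \tr\Psi, \qquad
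G_* = \Psi X, \qquad \hat\Theta_a = X - aG_*.
\end{equation}
Note that $X$ has rank at least 2 with probability one.

\begin{Lemma}
\label{lem:psi}
If $X$ has rank at least 2, then $0<d \leq m^2/\lambda_1$ and
$0 \leq \Psi \leq (d/m)I_n$.  Consequently
\begin{equation}
\label{eq:gg}
G_*^TG_* \leq (d/\lambda_1)X^TX \leq d\,I_p.
\end{equation}
Further, as $\lambda_2/\lambda_1 \to 0$,
\begin{equation}
\label{eq:rankone}
\lambda_1 d \geq m^2\tau - o(1)
\end{equation}
uniformly in $X$.  Here $\tau=1$ for $n \geq 4$, while for $n=3$ the
constant $\tau=\tau(\epsilon) \leq 1$ tends to 1 as $\epsilon \to 0$.
\end{Lemma}

\begin{proof}
Take an orthonormal basis $z_1,\ldots,z_n$ of eigenvectors of $XX^T$, in
decreasing order of eigenvalue, and put $r=\lambda_2/\lambda_1$ and
$s=1-(u^Tz_1)^2$.  Under $du$, the variable $s$ has a beta distribution
with parameters $(n-1)/2$ and $1/2$.  Compressing the inequalities
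$\lambda_1z_1z_1^T \leq XX^T \leq \lambda_1z_1z_1^T+\lambda_2I_n$ to
$u^\perp$, and using the interlacing theorem, gives
\begin{equation}
\label{eq:mu}
\lambda_1\max(r,s) \leq \mu_1 \leq \lambda_1(s+r), \qquad
\mu_2 \leq \lambda_1 r.
\end{equation}

Suppose first that $n \geq 4$.  Then $\int s^{-1}du=(n-2)/(n-3)$, so
(\ref{eq:mu}) yields $0<d \leq m^2/\lambda_1$.  It also yields
$\lambda_1d \geq m(n-3)\int(s+r)^{-1}du$, and (\ref{eq:rankone}) follows
by monotone convergence.

Changing the sign of one coordinate $u^Tz_i$ leaves $\mu_1$ unchanged, so
$\Psi$ is diagonal in the chosen basis.  Fix $z=z_i$.  Replacing $u$ by
$-u$ if necessary, write $u=z\cos\omega+v\sin\omega$, where
$0<\omega \leq \pi/2$ and $v$ is a unit vector orthogonal to $z$,
distributed independently of $\omega$.  Now $\mu_1$ is the maximum of
$\|y\|^2-(u^Ty)^2$ over the ellipsoid
$\mathcal{E}=\{X\alpha:\|\alpha\| \leq 1\}$.  If $y=y_1z+y_2v+y_0$, with
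$y_0$ orthogonal to $z$ and $v$, then
$$
\|y\|^2-(u^Ty)^2 = \|y_0\|^2+(y_1\sin\omega-y_2\cos\omega)^2.
$$
Since $\mathcal{E}$ is invariant under a change in the sign of $y_1$,
$$
\frac{\mu_1}{\sin^2\omega} = \max_{y \in \mathcal{E}}
\left\{\frac{\|y_0\|^2}{\sin^2\omega}+(|y_1|+|y_2|\cot\omega)^2\right\},
$$
which is nonincreasing in $\omega$.  Hence $f=\phi_u\sin^2\omega$ is
nondecreasing in $\omega$ for each $v$.  Weight the distribution of
$\omega$ by $1/\sin^2\omega$.  Under the normalized weighted
distribution, the decreasing function $\cos^2\omega$ has mean
$1-(n-3)/(n-2)=1/m$, and its covariance with $f$ is nonpositive for each
$v$.  Therefore
$$
z^T\Psi z = \int \frac{f\cos^2\omega}{\sin^2\omega}\,du
\leq \frac1m\int\frac{f}{\sin^2\omega}\,du = \frac dm.
$$

Next suppose that $n=3$.  Then $m=1$, so $\Psi \leq (d/m)I_n$ is
immediate, and $s$ has density $\frac12(1-s)^{-1/2}$.  By (\ref{eq:mu}),
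$\lambda_1\phi_u/c_\epsilon \leq r^\epsilon\max(r,s)^{-1-\epsilon}
\leq 1/s$.  Thus
\begin{align*}
\frac{\lambda_1d}{c_\epsilon}
&\leq \frac12\int_0^\infty\frac{r^\epsilon\,ds}{\max(r,s)^{1+\epsilon}}
+\frac12\int_0^1\frac{(1-s)^{-1/2}-1}{s}\,ds\\
&= \frac12\left(1+\frac1\epsilon+\log4\right) \leq \frac1{c_\epsilon}.
\end{align*}
For a bound in the other direction, note that
$$
\mu_1\mu_2 = u^T\operatorname{adj}(XX^T)\,u
\geq \lambda_1\lambda_2(u^Tz_3)^2 = \lambda_1^2\,rs\sin^2\zeta,
$$
where $\zeta$ is a uniform angle independent of $s$.  Writing
$\phi_u=c_\epsilon(\mu_1\mu_2)^\epsilon/\mu_1^{1+2\epsilon}$, using
(\ref{eq:mu}) and substituting $s=rt$, we obtain
$$
\lambda_1d \geq \frac{c_\epsilon}2\,E(|\sin\zeta|^{2\epsilon})
\int_0^{1/r}\frac{t^\epsilon\,dt}{(1+t)^{1+2\epsilon}}>0.
$$
As $r \to 0$ this lower bound tends to
$$
\tau(\epsilon)=\frac{\Gamma(1+\epsilon)^2\,E(|\sin\zeta|^{2\epsilon})}
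{(1+3\epsilon)\,\Gamma(1+2\epsilon)},
$$
which has the stated properties.

In both cases
$G_*^TG_*=X^T\Psi^2X \leq (d/m)^2X^TX \leq (d/\lambda_1)X^TX$, and
(\ref{eq:gg}) follows.
\end{proof}

The next result contains a matrix version of the cross-product
inequality of \citet{AKS}, which holds whatever the covariance between
the columns.

\begin{Theorem}
\label{thm:main}
Let $n \geq 3$ and $p \geq 2$.  For every $\Theta$ and $\Sigma$, the
number $\delta=E(d)$ is positive and finite, and
\begin{equation}
\label{eq:cross}
E\{(X-\Theta)^TG_*\}=\delta\Sigma, \qquad E(G_*^TG_*) \leq \delta I_p.
\end{equation}
Hence the estimator $\hat\Theta_a$ in (\ref{eq:est}) has saving
$\Delta(\Theta,\Sigma) \geq a\delta(2\Sigma-aI_p)$.  In particular, if
$0<a<2$, it strictly dominates $X$ over the family of all
$\Sigma \geq I_p$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:psi}, $0<\delta \leq m^2E(\|x_{(1)}\|^{-2})<\infty$.
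For fixed $u$, the vector $X^Tu \sim N_p(\Theta^Tu,\Sigma)$ is
independent of $\phi_u$, and so
$$
E\{\phi_u(X-\Theta)^Tuu^TX\}=E(\phi_u)\,\Sigma.
$$
By the same independence, the expected norm of the matrix in braces is
at most a constant, not depending on $u$, times $E(\phi_u)$.  Thus
Fubini's theorem applies, and integration over $u$ gives the identity in
(\ref{eq:cross}).  The inequality comes from (\ref{eq:gg}).  It remains
only to substitute in (\ref{eq:saving}).
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] If $n \geq 4$ and $X$ has rank one, then $\mu_1=\lambda_1s$
and $G_*=(n-2)X/\|X\|^2$.  So for a single column the construction
returns exactly the shrinkage function of \citet{JS}.

\item[(b)] The saving can be large.  For $n \geq 4$, Lemma
\ref{lem:psi} and the inequality $\mu_1 \leq \lambda_1$ give
$$
(1-3/n)(m/\lambda_1)I_n \leq \Psi \leq (m/\lambda_1)I_n.
$$
At $\Theta=0$, $\Sigma=I_p$, the risk is a multiple of $I_p$ by
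orthogonal equivariance.  Let $n \to \infty$ with
$p/n \to y \in (0,\infty)$.  Then $\lambda_1/n \to (1+\sqrt y)^2$ in
probability \citep{Geman}.  Also, $\|X\|^2/(np)$ and
$\|G_*\|^2/(np) \leq n/\|x_{(1)}\|^2$ are uniformly integrable.  So the
ratio of the risk of $\hat\Theta_a$ to that of $X$ tends to
$$
\{1-a/(1+\sqrt y)^2\}^2.
$$
A suitable $a<2$ makes this limit zero if $y<3-2\sqrt2$, makes it less
than $y$ for any given $y<1$, and brings it arbitrarily close to $1/4$
if $y=1$.  The corresponding limit is 1 for (\ref{eq:diag}) with
$0<a<2/p$.  For the Efron-Morris estimator, whose risk at this point is
$(p+1)I_p$, it is $y$ when $y<1$ \citep{MS}.

\item[(c)] Simply pooling the columns is not enough.  Take
$G=bX/\|X\|^2$ with $b>0$, and $\Theta=t\xi e_1^T$ with $\|\xi\|=1$.  By
(\ref{eq:stein}), $t^2\Delta \to b(\Sigma A+A\Sigma)-b^2e_1e_1^T$ as
$t \to \infty$, where $A=nI_p-2e_1e_1^T$.  The limit has a negative
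eigenvalue if $\Sigma=I_p+K\beta\beta^T$, where $\beta=e_1+e_2$ and $K$
is large.
\end{enumerate}

\section{Families of covariance matrices}

The negative results cover all measurable estimators.  They rest on the
following observation.  If the mean is perturbed at random so as to
bring the total covariance up to a common value, then the saving becomes
an affine function of $\Sigma$.

Suppose $\Sigma \leq KI_p$ for all $\Sigma \in \cS$.  Let $\tilde X$ have
mean $\Theta$ and independent normal entries of variance $K$, and define
$$
B(\Theta)=E\{G(\tilde X)\}, \qquad
Q(\Theta)=E\{G(\tilde X)^TG(\tilde X)\}, \qquad
D_{jk}(\Theta)=\sum_{i=1}^n\frac{\partial B_{ik}}{\partial\theta_{ij}}.
$$
None of these depends on $\Sigma$.  Write $b_{(j)}$ for the $j$th column
of $B$.

\begin{Lemma}
\label{lem:smooth}
Let $X-G$ be safe over the nonempty family $\cS$.  Then $B$ is bounded
and smooth, and $Q \geq B^TB$.  If $\Sigma \in \cS$ and $Z$ has
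independent $N_p(0,KI_p-\Sigma)$ rows, then
\begin{equation}
\label{eq:M}
E\{\Delta(\Theta+Z,\Sigma)\}=\Sigma D+D^T\Sigma-Q=M(\Theta,\Sigma),
\text{ say}.
\end{equation}
In particular, $M(\Theta,\Sigma) \geq 0$ for every $\Sigma$ in the
closure of $\cS$.
\end{Lemma}

\begin{proof}
Since $G=(X-\Theta)-(\hat\Theta-\Theta)$, safety implies
$E(\|G\|^2) \leq 4n\tr\Sigma$ for all $\Theta$.  Represent $\tilde X$ as
$\Theta+Z+W$, where $W$ is independent of $Z$ with independent
$N_p(0,\Sigma)$ rows.  Conditioning on $Z$ shows that
$\tr Q \leq 4n\tr\Sigma$, and $B^TB \leq Q$ by Jensen's inequality.  The
normal density can therefore be differentiated under the integral sign,
so that $B$ is smooth and $KD=E\{(\tilde X-\Theta)^TG(\tilde X)\}$.  As
$E(W\mid\tilde X)=(\tilde X-\Theta)\Sigma/K$, it follows that
$E\{W^TG(\tilde X)\}=\Sigma D$.  Now apply (\ref{eq:saving})
conditionally on $Z$.
\end{proof}

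\begin{Theorem}
\label{thm:char}
Let $\cS$ be a nonempty bounded family of positive definite matrices.
\begin{enumerate}
\item[(i)] Some estimator dominates $X$ over $\cS$ if and only if
$n \geq 3$ and there is a subspace $U \neq \{0\}$ of $\R^p$ such that the
subspace $\Sigma U$ is the same for all $\Sigma \in \cS$, and
\begin{equation}
\label{eq:lower}
\inf\{\beta^T\Sigma\beta:\ \Sigma \in \cS,\ \beta \in U,\ \|\beta\|=1\}>0.
\end{equation}
\item[(ii)] Some estimator strictly dominates $X$ over $\cS$ if and only
if $n \geq 3$ and (\ref{eq:lower}) holds with $U=\R^p$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For sufficiency, let $N=(\Sigma U)^\perp$, so that $\R^p=U \oplus N$.
Choose a nonsingular matrix $A=(A_1,A_2)$ whose two blocks of columns
span $U$ and $N$, scaled so that $A_1^T\Sigma A_1 \geq I$ on $\cS$.
Then $XA_1$ and $XA_2$ are independent for every $\Sigma \in \cS$.
Estimate $\Theta A_1$ by applying Theorem \ref{thm:main} to $XA_1$, or
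by the James-Stein estimator for unit variance if $\dim U=1$.  Estimate
$\Theta A_2$ by $XA_2$.  The resulting saving has a positive definite
leading block, and its other blocks vanish.  Multiplying the estimator
on the right by $A^{-1}$ gives domination, which is strict if $U=\R^p$.

For necessity, let $X-G$ be safe.  Fix $\Sigma \in \cS$ and
$\alpha \neq 0$.  In the submodel $\Theta=\xi\alpha^T\Sigma$,
$\xi \in \R^n$, the vector $X\alpha$ is sufficient.  If $n \leq 2$ it is
admissible for $\Theta\alpha$ \citep{Stein56}, and strict convexity of
the squared error forces $G\alpha=0$ almost everywhere.  So domination
requires $n \geq 3$.

Now let $N=\{\alpha:G\alpha=0 \text{ almost everywhere}\}$, which is the
null space of $Q(\Theta)$ for every $\Theta$.  Let $U$ be the span of the
columns of all the matrices $D(\Theta)$.  We claim that
\begin{equation}
\label{eq:N}
N=(\Sigma U)^\perp \quad\text{for every $\Sigma$ in the closure of $\cS$.}
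\end{equation}
If $\alpha \in N$, then $D\alpha=Q\alpha=0$, so $\alpha^TM\alpha=0$.
Since $M \geq 0$, this gives $0=M\alpha=D^T\Sigma\alpha$ for all
$\Theta$; that is, $\alpha$ is orthogonal to $\Sigma U$.  Conversely, if
$\alpha$ is orthogonal to $\Sigma U$, then
$0 \leq \alpha^TM\alpha=-\alpha^TQ\alpha$, so $\alpha \in N$.

By (\ref{eq:N}), $\Sigma U$ does not depend on $\Sigma$, and taking
$\Sigma$ positive definite shows that $U \cap N=\{0\}$.  If $\beta \in U$
and $\beta^T\Sigma\beta=0$ for some $\Sigma$ in the closure of $\cS$,
then $\Sigma\beta=0$.  Hence $\beta \in N$ by (\ref{eq:N}), and
$\beta=0$.  Compactness now gives (\ref{eq:lower}).  Finally, domination
implies $N \neq \R^p$, so that $U \neq \{0\}$, and strict domination
implies $N=\{0\}$, so that $U=\R^p$.
\end{proof}

The estimator of Section 2 uses all the data to shrink each column.  The
next result shows that the diagonal form has to be given up.

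\begin{Theorem}
\label{thm:diag}
Suppose that, for each $j$, the $j$th column $g_{(j)}$ of $G$ is a
function of $x_{(j)}$ alone, and that $X-G$ is safe for a single
covariance matrix $\Sigma=(\sigma_{jk})$.  If $\sigma_{jk} \neq 0$ for
some $k \neq j$, then $g_{(j)}=0$ almost everywhere.
\end{Theorem}

\begin{proof}
In Lemma \ref{lem:smooth}, $b_{(k)}$ depends only on $\theta_{(k)}$, so
$D=\diag(d_1,\ldots,d_p)$ with $d_k=\operatorname{div}b_{(k)}$.  Also
$M_{kk}+Q_{kk}=2\sigma_{kk}d_k$, so $d_k \geq 0$.  Since $b_{(k)}$ is
bounded, the divergence theorem shows that the average of $d_k$ over a
ball tends to zero as the radius grows.  Hence $d_k \to 0$ along some
sequence of values of $\theta_{(k)}$.

Hold the other columns of $\Theta$ fixed.  Along this sequence $M_{kk}$
and $Q_{kk}$ tend to zero, while $M_{jj}$ and $Q_{jj}$ stay constant.
Both $M$ and $Q$ are positive semi-definite, so
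$$
\sigma_{jk}(d_j+d_k)=M_{jk}+Q_{jk} \to 0.
$$
Thus $d_j=0$, and $Q_{jj} \leq 2\sigma_{jj}d_j=0$.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] If the variances are known to equal 1 and the correlations
are unrestricted, then $X$ is admissible for every $n$.  Indeed,
$I_p \in \cS$, so a subspace $U$ as in Theorem \ref{thm:char} is
invariant under all correlation matrices.  It is then invariant under
$S=e_je_k^T+e_ke_j^T$, $j \neq k$, and under $(S^2 \pm S)/2$, the
projections onto $e_j \pm e_k$.  So a nonzero $U$ contains one of the
vectors $e_j \pm e_k$, and (\ref{eq:lower}) fails.

\item[(b)] The two parts of Theorem \ref{thm:char} differ.  For
$n \geq 3$, unit variances and a common unknown correlation in $[0,1)$,
the span of $(1,\ldots,1)^T$ serves as $U$.  So $X$ can be dominated,
but not strictly.
\end{enumerate}

\section{The cost of dependence}

For $1<\kappa \leq \infty$, let
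$\cS_\kappa=\{\Sigma:I_p \leq \Sigma \leq \kappa I_p\}$, the upper bound
being omitted when $\kappa=\infty$.  Suppose an estimator has been made
safe over $\cS_\kappa$, but in fact $\Sigma=I_p$.  The first column then
carries no information about the second, and for the diagonal estimator
(\ref{eq:diag}) the saving $\Delta_{22}$ in the second column does not
involve $\theta_{(1)}$ at all.  To measure how much of this property can
be kept, define
\begin{equation}
\label{eq:ell}
\ell(\hat\Theta)=\inf_{\theta_{(2)},\ldots,\theta_{(p)}}\
\liminf_{\|\theta_{(1)}\| \to \infty}\
\|\theta_{(1)}\|^2\,\Delta_{22}(\Theta,I_p).
\end{equation}

\begin{Theorem}
\label{thm:cost}
Let $n \geq 3$, $p \geq 2$ and $1<\kappa \leq \infty$.  Then
\begin{equation}
\label{eq:cost}
\sup\{\ell(\hat\Theta):\hat\Theta \text{ is safe over } \cS_\kappa\}
=\frac{4(n-2)^2}{(1-\kappa^{-1/2})^2}.
\end{equation}
The supremum is unchanged if it is restricted to estimators which
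strictly dominate $X$ over $\cS_\kappa$.
\end{Theorem}

\begin{proof}
Until the last paragraph take $\kappa<\infty$, and put
$$
C=\frac{4\kappa}{(\sqrt\kappa-1)^2}, \qquad a=\frac{2\kappa}{\kappa+1}.
$$
Thus $1<a<2<C/2$, and the right-hand side of (\ref{eq:cost}) is $m^2C$.

\medskip
\emph{The upper bound.}  Let $q>0$ satisfy $\sqrt\kappa\,q^2=1/C$, and set
$$
\beta_\pm=a^{-1}e_1 \pm qe_2, \qquad w_\pm=e_1 \mp \sqrt\kappa\,qe_2.
$$
For either sign,
$$
(w_\pm-\beta_\pm)^T(w_\pm-\kappa\beta_\pm)
=-\frac{(\kappa-1)^2}{4\kappa}+\sqrt\kappa\,q^2(\sqrt\kappa+1)^2=0.
$$
So if $\Pi_\pm$ is the orthogonal projection onto $w_\pm-\beta_\pm$, then
$(\kappa-1)\Pi_\pm\beta_\pm=w_\pm-\beta_\pm$.  In other words, the
matrices $\Sigma_\pm=I_p+(\kappa-1)\Pi_\pm \in \cS_\kappa$ satisfy
$\Sigma_\pm\beta_\pm=w_\pm$.

For a safe estimator, Lemma \ref{lem:smooth} with $K=\kappa$ gives
$2w_\pm^TD\beta_\pm-\beta_\pm^TQ\beta_\pm \geq 0$.  When these two
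inequalities are averaged, the off-diagonal entries of $D$ and $Q$
cancel, leaving
$$
2a^{-1}D_{11}-2C^{-1}D_{22}-a^{-2}Q_{11}-q^2Q_{22} \geq 0.
$$
Regard $f=b_{(1)}/a$ as a function of $\theta_{(1)}$, with the other
columns fixed.  Since $Q_{11} \geq \|b_{(1)}\|^2$,
$$
M_{22}(\Theta,I_p) \leq 2D_{22} \leq C(2\operatorname{div}f-\|f\|^2).
$$
For any smooth function $\psi$ of compact support in $\R^n$, integration
by parts now yields
\begin{equation}
\label{eq:info}
\begin{split}
\int\psi^2M_{22}(\Theta,I_p)\,d\theta_{(1)}
&\leq C\int(-4\psi f^T\nabla\psi-\psi^2\|f\|^2)\,d\theta_{(1)}\\
&\leq 4C\int\|\nabla\psi\|^2\,d\theta_{(1)}.
\end{split}
\end{equation}

Let $\ell'<\ell(\hat\Theta)$.  As $\Delta_{22} \geq 0$, Fatou's lemma
applied to (\ref{eq:M}) shows that
$M_{22}(\Theta,I_p) \geq \ell'/\|\theta_{(1)}\|^2$ for all $\theta_{(1)}$
outside some ball.  The sharp form of Hardy's inequality states that
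$$
\inf_\psi\
\frac{4\int\|\nabla\psi(\xi)\|^2\,d\xi}{\int\psi(\xi)^2\|\xi\|^{-2}\,d\xi}
=m^2,
$$
the infimum being over nonzero smooth $\psi$ of compact support in
$\R^n \setminus \{0\}$.  The ratio is unchanged by dilation, so the
support can be placed outside the ball.  Hence (\ref{eq:info}) gives
$\ell' \leq m^2C$, and therefore $\ell(\hat\Theta) \leq m^2C$.

\medskip
\emph{A matrix inequality.}  Let $P=I_p-e_1e_1^T$ and $t_*=C/2-a>0$, and
define
$$
F(t,\Sigma)=2a\Sigma+t(\Sigma P+P\Sigma)-a^2e_1e_1^T.
$$
Given $\Sigma \in \cS_\kappa$ and $\beta \in \R^p$, put $w=\Sigma\beta$
and $\nu=4\kappa/(\kappa-1)^2$.  Expanding the squares verifies the
identity
\begin{align*}
\beta^TF(t_*,\Sigma)\beta
&=2a\beta_1w_1-a^2\beta_1^2+C\beta^TPw\\
&=\nu(w-\beta)^T(\kappa\beta-w)+\nu\|P(w+\sqrt\kappa\,\beta)\|^2
+(\nu\kappa-a^2)(\beta_1-w_1/a)^2.
\end{align*}
The first term on the last line equals
$\nu\beta^T(\Sigma-I_p)(\kappa I_p-\Sigma)\beta \geq 0$, and
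$\nu\kappa>a^2$.  So $F(t_*,\Sigma) \geq 0$.  Also
$F(0,\Sigma) \geq a(2-a)I_p$.  Fix $t_0 \in (0,t_*)$, and then any
$\gamma$ with $0<\gamma<(1-t_0/t_*)a(2-a)$.  Since $F$ is affine in $t$,
\begin{equation}
\label{eq:F}
F(t,\Sigma)>\gamma I_p \quad\text{for } 0 \leq t \leq t_0,\
\Sigma \in \cS_\kappa.
\end{equation}

\medskip
\emph{The construction.}  The estimator $\hat\Theta_a$ will be modified
by shrinking the last $p-1$ columns a little further when the first
column is much larger than they are.  For $0<\eta<1$, choose a smooth
function $\chi:[0,\infty) \to [0,1]$ which equals 1 near zero, vanishes
on $[\eta,\infty)$, and satisfies $|\rho\chi'(\rho)| \leq \eta$.  A
function which decreases slowly enough in $\log\rho$ will do.  Write
$x=x_{(1)}$ and $\rho=\|XP\|/\|x\|$, and set
$$
G=aG_*+H, \qquad H=\frac{m^2t_0}{n}\,h(X)\,XP, \qquad
h(X)=\frac{\chi(\rho)}{\|x\|^2},
$$
with $h=0$ when $x=0$.  The function $H$ is smooth away from $X=0$ and
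homogeneous of degree $-1$ on a space of dimension $np \geq 6$.  It is
therefore weakly differentiable with integrable derivatives, and
(\ref{eq:stein}) applies to it, with
$$
J=m^2t_0\{hP+n^{-1}(\nabla h)^TXP\}.
$$
Here $\nabla h$ is the $n \times p$ matrix of partial derivatives, and
$$
\|x\|^2\,\|\nabla h\|\,\|XP\|
\leq \rho\{|\chi'(\rho)|(1+\rho^2)^{1/2}+2\chi(\rho)\} \leq 4\eta.
$$
By (\ref{eq:cross}), the saving of $X-G$ is $\Delta=E(T)$, where
$$
T=2ad\,\Sigma+\Sigma J+J^T\Sigma-G^TG.
$$

Where $\rho \geq \eta$, both $H$ and $J$ vanish, and
$T \geq a(2-a)d\,I_p>0$ by (\ref{eq:gg}).  Where $\rho<\eta$,
$$
X^TX/\|x\|^2=e_1e_1^T+O(\eta), \qquad
1 \leq \lambda_1/\|x\|^2 \leq 1+\eta^2, \qquad
\lambda_2/\lambda_1 \leq \eta^2,
$$
and $\|x\|\,\|H\|=O(\eta)$.  So by Lemma \ref{lem:psi}, uniformly on this
region as $\eta \to 0$,
\begin{gather*}
\|x\|^2d \geq m^2\tau-o(1), \qquad
\|x\|^2J=m^2t_0\chi(\rho)P+O(\eta),\\
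\|x\|^2G^TG \leq a^2m^2e_1e_1^T+O(\eta)I_p.
\end{gather*}
If $n=3$, choose $\epsilon$ so that $2a\kappa(1-\tau)<\gamma$; for
$n \geq 4$ this inequality is automatic.  Then for sufficiently small
$\eta$,
\begin{equation}
\label{eq:T}
\|x\|^2T \geq m^2\{F(t_0\chi(\rho),\Sigma)-\gamma I_p\}
\quad\text{for } \rho<\eta,\ \Sigma \in \cS_\kappa.
\end{equation}
In view of (\ref{eq:F}), $T>0$ almost everywhere, so $X-G$ strictly
dominates $X$ over $\cS_\kappa$.

Now take $\Sigma=I_p$, and let $\|\theta_{(1)}\| \to \infty$ with the
other columns of $\Theta$ and the error $X-\Theta$ held fixed.  Then
$\rho \to 0$ and $\|x\|/\|\theta_{(1)}\| \to 1$.  By (\ref{eq:T}) and
Fatou's lemma,
$$
\ell(X-G) \geq m^2(2a+2t_0-\gamma).
$$
The right-hand side tends to $m^2C$ as $t_0 \to t_*$.

\medskip
\emph{The case $\kappa=\infty$.}  An estimator which is safe over
$\cS_\infty$ is safe over each $\cS_\kappa$, so
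$\ell(\hat\Theta) \leq 4m^2$.  Conversely, for any $0<a<2$, the estimator
$\hat\Theta_a$ strictly dominates $X$ over $\cS_\infty$.  At
$\Sigma=I_p$ its saving is $E(T)$ with
$T=2ad\,I_p-a^2G_*^TG_* \geq 0$.  The bounds above, with $H=0$, and
Fatou's lemma give $\ell(\hat\Theta_a) \geq 2am^2\tau$.  Let $a \to 2$
and, if $n=3$, let $\epsilon \to 0$.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] The diagonal estimator with $0<a<2/p$ has $\ell=\infty$.  So
does the Efron-Morris estimator $X\{I_p-(n-p-1)(X^TX)^{-1}\}$ for
$n \geq p+2$.  Indeed, its saving at $\Sigma=I_p$ is
$(n-p-1)^2E\{(X^TX)^{-1}\}$ \citep{MS}, and
$\{(X^TX)^{-1}\}_{22} \geq \|x_{(2)}\|^{-2}$.  Hence neither estimator is
safe over $\cS_\kappa$ for any $\kappa>1$.  The same goes for every
estimator whose saving in the second column at $\Sigma=I_p$ has a
positive lower bound not involving $\theta_{(1)}$.

\item[(b)] Inequality (\ref{eq:info}) is a non-asymptotic form of the
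upper bound.  If $\psi^2$ is a prior density for $\theta_{(1)}$, then
$4\int\|\nabla\psi\|^2$ is its Fisher information.  The use of the
expression $2\operatorname{div}f-\|f\|^2$ and of this information to
limit the saving in the \emph{first} column is classical; see
\citet{Stein56} and \citet{Brown}.  The new point is that the two
matrices $\Sigma_\pm$ transfer the limitation to the \emph{second}
column, with the factor $C$.

\item[(c)] For $n \geq 4$, the endpoint 2 in Theorem \ref{thm:main}
cannot be increased.  By Lemma \ref{lem:psi}, the second column of $G_*$
has squared norm at most
$m^2\|x_{(2)}\|^2/\lambda_1^2 \leq m^2\|x_{(2)}\|/\|x_{(1)}\|^3$, whose
expectation at $\Sigma=I_p$ is $O(\|\theta_{(1)}\|^{-3})$.  So
(\ref{eq:rankone}) and Fatou's lemma give
$\ell(\hat\Theta_a) \geq 2am^2$ for every $a>0$.  When $a>2$ this exceeds
the bound $4m^2$ for estimators which are safe over $\cS_\infty$.
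\end{enumerate}

\section{Discussion}

For normal data and the matrix loss, the independence assumption serves
two purposes.  It makes domination possible, and it allows the saving in
one column to be insulated from the means of the others.  For the first
purpose a lower bound on $\Sigma$ is enough, with the same requirement
$n \geq 3$ as in the vector problem.  The second property is lost over
every family $\cS_\kappa$.  The constant in (\ref{eq:cost}) behaves like
$16(n-2)^2/(\kappa-1)^2$ as $\kappa \to 1$, and decreases to $4(n-2)^2$,
rather than to zero, as $\kappa \to \infty$.

Theorem \ref{thm:main} has two immediate extensions.
\begin{enumerate}
\item[(a)] If it is known that $\Sigma \geq \Sigma_0$ for a given
positive definite $\Sigma_0$, apply (\ref{eq:est}) to $X\Sigma_0^{-1/2}$
and multiply the result on the right by $\Sigma_0^{1/2}$.

\item[(b)] The matrix $\Sigma$ shared by the rows may be random, with
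finite mean and $\Sigma \geq I_p$ almost surely.  Conditioning on
$\Sigma$ shows that strict domination continues to hold, without any
knowledge of the mixing distribution.
\end{enumerate}

Some questions remain.  Boundedness of $\cS$ is used in Lemma
\ref{lem:smooth}, and no necessary condition has been given for
unbounded families.  Theorem \ref{thm:cost} identifies a supremum, but
does not say whether it is attained.  Lastly, the rotation in Section 2
needs the rows to have the same covariance matrix, and a different
construction would be required if the dependence between the columns
varied from row to row.

\end{document}
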